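# Temporal Difference Learning with Wide Networks Has a Sharp Divergence Threshold in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference (TD) learning with a neural network sometimes diverges on a fixed batch of transitions. Even at infinite width, existing theory gives sufficient conditions, constructed counterexamples and eigenvalue tests, but does not predict which architectures, discounts and sample sizes lead to divergence. We settle this question for policy evaluation in non-expansive linear Gaussian environments, with a number $n$ of independent transitions proportional to the state dimension $d$. An explicit scalar gain decides the outcome. Below one, TD converges at a dimension-free rate. Above one, a positive fraction of its modes grow exponentially. For isotropic dynamics the unstable sample sizes form an explicit interval. Inside it, momentum and target networks also diverge, and the TD fixed point itself blows up. Every kernel in our class diverges in some on-policy environment. For whitened on-policy data, we also find the least weight decay that prevents divergence in all such environments.

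## 1 Introduction

TD learning with function approximation can diverge (Baird, 1995; Tsitsiklis and Van Roy, 1997). With deep networks it does so in some experiments and not in others, and van Hasselt et al. (2018) and Achiam et al. (2019) asked what separates the two outcomes. For a wide network, training is governed by the neural tangent kernel (NTK) of Jacot et al. (2018). The question then becomes one about the spectrum of a non-symmetric random kernel matrix.

Given transitions $(x_i,r_i,x_i')$, $i\le n$, we consider value functions

$$V_\theta(x)=\sum_{j=1}^n\theta_j\,h(\hat x\cdot\hat x_j),\qquad \hat x=x/|x|.$$

Batch TD with discount $\gamma$ and weight decay $\lambda$, started from $\theta=0$, is the flow

$$\dot\theta=r-M\theta,\qquad M=K+\lambda I-\gamma K',\tag{1}$$

where $K_{ij}=h(\hat x_i\cdot\hat x_j)$ and $K'_{ij}=h(\hat x_i'\cdot\hat x_j)$. Appendix A derives this equation.

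**High-dimensional batch limit.** Let $d\to\infty$. Throughout, $c$ and $C$ denote positive constants independent of $d$.

- **A1 (Transitions).** The transitions are independent, with
$$x_i\sim N(0,\Sigma),\qquad x_i'=Fx_i+Q^{1/2}w_i,\qquad r_i=\bar r(x_i)+\sigma\xi_i .$$
Here $w_i,\xi_i$ are independent standard Gaussians and $\mathbb E\,\bar r(x_i)^4\le C$. We assume $cI\preceq\Sigma,Q\preceq CI$. Since $V_\theta$ ignores scale, we normalize $\operatorname{Tr}\Sigma=\operatorname{Tr}(F\Sigma F^\top+Q)=d$. We require $\|F\|\le1$ and $\rho:=\operatorname{Tr}(F\Sigma)/d\ge0$.
- **A2 (Scaling).** We have $c\le n/d\le C$, and $\gamma\in(0,1)$, $\lambda\ge0$, $\sigma>0$ are fixed.
- **A3 (Kernel).** The function $h(t)=\sum_ja_jt^j$ has summable nonnegative coefficients, with $a_0,a_1>0$ and $a_k>0$ for some $k\ge3$. We scale $h$ so that $a_1=1$.

A3 covers the NTK of a ReLU network of any depth with normalized inputs. The data are on-policy when $\Sigma=F\Sigma F^\top+Q$, but A1 does not require this. Our main conclusion is:

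> *TD diverges when the noise in the sampled next states is fed back with gain greater than one, and converges when that gain is less than one.*

### 1.1 Summary of Contributions

1. We prove a sharp criterion for the stability of (1). The architecture enters through one number, which acts as additional weight decay (Theorem 2.1).
2. When the gain at zero frequency exceeds one, divergence persists under reweighting, preconditioning, momentum and target networks (Theorem 3.1).
3. The same gain governs the TD fixed point. Above the threshold, its variance grows polynomially with $d$ (Theorem 4.1).

Section 6 evaluates the criterion. For example, take a two-layer ReLU network, on-policy isotropic data, no weight decay and $\gamma=\rho=0.99$. Then TD diverges for $n/d$ between about $0.37$ and $43.8$, and converges on either side of this interval.

### 1.2 Prior work

Neural TD with fresh on-policy samples has been analyzed by Cai et al. (2019), Agazzi and Lu (2019), Cayci et al. (2021) and Ke et al. (2024). For a fixed batch, Achiam et al. (2019) give a diagonal dominance condition on the NTK, which fails under A1–A3. Xiao et al. (2022) and Che et al. (2024) give sufficient norm conditions for overparameterized linear models. Perdomo et al. (2023) characterize linear estimators through population quantities.

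The closest work is Yue et al. (2023). They detect divergence from the eigenvalues of the realized matrix $\gamma K'-K$ and relate it to extrapolation by unnormalized networks. We determine when these eigenvalues are unstable, and our instability occurs with normalized inputs. Bordelon et al. (2023) study TD learning curves under a Gaussian ansatz, and Brellmann et al. (2024) compute the error of regularized least-squares TD with random features. To our knowledge, no matching convergence and divergence threshold was known for (1) on random data.

The approximation of a kernel matrix by a linear one plus a multiple of the identity is due to El Karoui (2010). Sahraee-Ardakan et al. (2022) apply it to tangent kernels along the path of gradient descent. We prove the version needed for $K'$. Such an approximation cannot by itself establish divergence, because a small perturbation can move every eigenvalue of a non-normal matrix.

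Frobenius-norm criteria for deformed i.i.d. matrices appear in Ahmadian et al. (2015) and Bordenave and Capitaine (2016). Our isotropic threshold corresponds to the left edge of the ellipse found by Akemann et al. (2021) for complex non-Hermitian Wishart matrices. We also use Girko's Hermitization (see Tao and Vu, 2010), second moments of characteristic polynomials (as in Bordenave et al., 2022), and concentration of regularized determinants (as in Ben Arous et al., 2022).

## 2 A Single Gain Decides Divergence

Let $X$ have rows $x_i^\top$, and put $\tilde h(t)=h(t)-a_0-t$. Define

$$\kappa=\lambda+\tilde h(1)-\gamma\tilde h(\rho),\qquad S=X^\top X/d,\qquad B=I-\gamma F^\top,\qquad T=S^{1/2}BS^{1/2}.$$

Then $\kappa\ge\lambda+(1-\gamma)\tilde h(1)>\lambda$ and $T+T^\top\succeq0$. For complex $s$ with $\operatorname{Re}s\ge0$, the *gain* is

$$\Gamma(s)=\frac{\gamma^2}{d}\left\|Q^{1/2}S^{1/2}(\kappa+s+T)^{-1}\right\|_F^2,\qquad \Gamma_*=\max_{\operatorname{Re}s\ge0}\Gamma(s).\tag{2}$$

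It does not involve the sampled next states or rewards. We write *whp* for "with probability tending to one". A trajectory *diverges exponentially* if $\limsup_{t\to\infty}t^{-1}\log|\theta(t)|\ge c$.

**Theorem 2.1.** *Assume A1–A3 and fix $\delta>0$. Both of the following implications hold whp.*

*(a) If $\Gamma_*\le1-\delta$, then $\|e^{-tM}\|\le Ce^{-ct}$ for all $t\ge0$. In particular, TD converges.*

*(b) If $\Gamma_*\ge1+\delta$, then at least $cn$ eigenvalues of $M$ have real part at most $-c$, and TD diverges exponentially.*

*Proof.* See Appendix D. ∎

**Remark 1.** If $F$ is symmetric, then $T$ is positive semidefinite, and diagonalizing it gives $\Gamma_*=\Gamma(0)$.

**Remark 2.** In (b), time tends to infinity at fixed $d$, so the growth is not transient. The fitted values $K\theta$ also diverge, since $K\succeq cI$ whp.

## 3 Divergence with Target Networks and Momentum

Call a real matrix $D$ *admissible* if it depends only on $X$, $\|D^{-1}\|\le C$, and $\|D-b\mathbf 1\mathbf 1^\top\|\le C$ for some $b\in[0,C]$. For fixed $m\ge0$, consider the following methods, started at rest from zero:

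$$m\ddot\theta+D\dot\theta=r-M\theta,\qquad\qquad D(\theta_{t+1}-\theta_t)=r-M\theta_t.\tag{3}$$

By Proposition 5.1 below, they include the following whp.

- TD with momentum, or with state-dependent weights bounded above and below. Here $D$ is diagonal.
- A target network that tracks the online network at rate $\nu$. Its parameters satisfy the first equation with $m=1/\nu$ and $D=I+(K+\lambda)/\nu$.
- A target network copied every $t_0$ units of time. This is the second equation with $D=(K+\lambda)(I-e^{-t_0(K+\lambda)})^{-1}$. The case $t_0=\infty$ is fitted value iteration.

**Theorem 3.1.** *Assume A1–A3, fix $\delta>0$, and let $D$ be admissible. Whp, if $\Gamma(0)\ge1+\delta$, then both methods in (3) diverge exponentially.*

*Proof.* See Appendix D. ∎

**Remark 3.** For symmetric $F$, none of these modifications enlarges the region in which plain TD converges.

## 4 Blow-up of the Fixed Point

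One could bypass the dynamics and compute $\theta^*=M^{-1}r$ directly, as least-squares TD does. We compare it with $\theta^\circ=\mathbb E[M\mid X]^{-1}r$, in which the next states are averaged out. Define the slopes $\beta^*=X^\top\theta^*/d$ and $\beta^\circ=X^\top\theta^\circ/d$.

**Theorem 4.1.** *Assume A1–A3 and fix $\delta,\varepsilon>0$. Whp, $M$ is invertible and*

$$V_{\theta^*}(x)=\text{const}+\beta^*\cdot x+o(1+|\beta^*|)\quad\text{in }L^2(N(0,\Sigma)).$$

*Moreover, whp:*

*(a) If $\Gamma(0)\le1-\delta$, then $|Q^{1/2}\beta^*|^2=|Q^{1/2}\beta^\circ|^2/(1-\Gamma(0))+o(1)$.*

*(b) If $\Gamma(0)\ge1+\delta$, then $\operatorname{Var}_{x\sim N(0,\Sigma)}V_{\theta^*}(x)\ge d^{1/2-\varepsilon}$.*

*Proof.* See Appendix E. ∎

**Remark 4.** On-policy, the true value function has variance at most $C/(1-\gamma)^2$. In case (b), the error of any algorithm that converges to $\theta^*$ therefore tends to infinity with $d$.

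## 5 Sketch of Proofs

### 5.1 Linearization of the TD matrix

Write $Y\prec a$ if, for all $\varepsilon,A>0$, we have $\mathbb P(|Y|>d^\varepsilon a)\le d^{-A}$ for large $d$. Let $W$ have rows $w_i^\top$.

**Proposition 5.1.** *There are deterministic $b,b'=a_0+O(1/d)$ such that*

$$\|K-b\mathbf 1\mathbf 1^\top-\tilde h(1)I-XX^\top/d\|\prec d^{-1/2}$$

*and $M=M_0-WL+E$, where $\|E\|\prec d^{-1/2}$ and*

$$M_0=(b-\gamma b')\mathbf 1\mathbf 1^\top+\kappa I+XBX^\top/d,\qquad L=\gamma Q^{1/2}X^\top/d.$$

*Proof.* See Appendix B. ∎

The symmetric part of $M_0$ is at least $\kappa I$, so $\|(M_0+s)^{-1}\|\le1/\kappa$ for $\operatorname{Re}s\ge0$. With $H(s)=L(M_0+s)^{-1}$, we have whp, uniformly in such $s$,

$$M+s=(I-WH(s))(M_0+s)+E,\qquad \|H(s)\|\le C/\sqrt n,\qquad \|H(s)\|_F^2=\Gamma(s)+o(1).\tag{4}$$

For the last identity, note that deleting the $\mathbf 1\mathbf 1^\top$ term changes $H(s)$ by a rank-one matrix of norm $O(n^{-1/2})$. Then use $X^\top(z+XBX^\top/d)^{-1}=(z+SB)^{-1}X^\top$ and $(z+SB)^{-1}S^{1/2}=S^{1/2}(z+T)^{-1}$.

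### 5.2 Gain below one

Given $X$, the matrix $W$ is standard Gaussian. When $\|H\|_F<1$, the inverse of $I-WH$ is bounded (Lemma C.1). The error $E$ is then harmless.

### 5.3 Gain above one

Now $I-WH$ is nearly singular and $E$ could matter. We first show that the nonlinear matrix has no extremely small singular value (Lemma C.2). Its log-determinant then agrees to leading order with an exactly computable second moment (Lemma C.3). That function has Laplacian of order $n$, which forces order $n$ eigenvalues to be present.

## 6 Examples

### 6.1 Isotropic dynamics

**Corollary 6.1.** *Let $\Sigma=I$, $F=\rho I$ and $Q=(1-\rho^2)I$ with $\rho\in[0,1)$ fixed, and let $n/d\to\psi$. Put $\tau=(1-\gamma\rho)/\sqrt{1-2\gamma\rho+\gamma^2}$. Whp, TD diverges if*

$$(\sqrt\psi-\tau)\left(\frac1\tau-\sqrt\psi\right)>\frac{\kappa}{1-\gamma\rho},\tag{5}$$

*and converges if the reverse strict inequality holds. Some $\psi$ satisfies (5) if and only if*

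$$\kappa<\frac{\gamma^4(1-\rho^2)^2}{4(1-\gamma\rho)(1-2\gamma\rho+\gamma^2)}.\tag{6}$$

*Proof.* Let $z=\kappa/(1-\gamma\rho)$. Then $\Gamma_*=\Gamma(0)=(\tau^{-2}-1)\,d^{-1}\operatorname{Tr}S(S+z)^{-2}$.

By the Marchenko–Pastur law, $d^{-1}\operatorname{Tr}(S+z)^{-1}\to f(z)$, where $1/f=z+\psi/(1+f)$. Set $u=f/(1+f)$. Then $u<\min(1,1/\psi)$ and $z=1/u+\psi u-1-\psi$. Differentiating the equation for $f$ gives

$$d^{-1}\operatorname{Tr}S(S+z)^{-2}\to f+zf'=\frac{\psi u^2}{1-\psi u^2}.$$

The limiting gain therefore exceeds one exactly when $u>\tau/\sqrt\psi$. Since $1/u+\psi u$ decreases on $(0,\psi^{-1/2})$, this is (5). Maximizing the left side of (5) over $\psi$ gives (6). ∎

Take $\rho=\gamma$ and $\lambda=0$. Then (6) reads $\tilde h(1)-\gamma\tilde h(\gamma)<\gamma^4/4$. The left side vanishes as $\gamma\to1$. Thus *every kernel satisfying A3 diverges in some on-policy environment.*

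For the two-layer ReLU kernel, $h(t)=\big(2t(\pi-\arccos t)+\sqrt{1-t^2}\big)/\pi$. At $\gamma=\rho=0.99$ we get $\kappa\approx0.0606$, and (5) gives the interval quoted in Section 1.1.

### 6.2 Two safeguards

**Corollary 6.2.** *Assume A1–A3 with $\Sigma=I=FF^\top+Q$ and $n/d\to\psi$. Then TD converges whp if $\lambda\ge1/2$, or if $\psi>1/(1-\gamma^2)$.*

*Proof.* We have $\gamma^2Q\preceq I-\gamma^2FF^\top\preceq B+B^\top$. With $U=(\kappa+s+T)^{-1}$,

$$\Gamma(s)\le\tfrac1d\operatorname{Tr}U^*(T+T^\top)U\le\tfrac1d\operatorname{Tr}(U+U^*-2\kappa U^*U)\le\frac1{2\kappa}.$$

This proves the first claim.

For the second, write $S^{1/2}U=(B+(\kappa+s)S^{-1})^{-1}S^{-1/2}$. For a unit vector $v$, put $a=|F^\top v|$. Then

$$|(B+(\kappa+s)S^{-1})v|\ge1-\gamma a,\qquad v^*Qv=1-a^2\le\frac{(1-\gamma a)^2}{1-\gamma^2}.$$

Hence $\Gamma_*\le\frac{\gamma^2}{1-\gamma^2}\,d^{-1}\operatorname{Tr}S^{-1}$, and $d^{-1}\operatorname{Tr}S^{-1}\to1/(\psi-1)$. ∎

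The constant $1/2$ is optimal for every kernel. As $\gamma\to1$ and then $\rho\to1$, the right side of (6) tends to $1/2$ while $\kappa\to\lambda$. The sample bound is optimal to leading order. For $\lambda=0$ and $\rho=\gamma\to1$, the upper endpoint in (5) is $(1-o(1))/(1-\gamma^2)$.

### 6.3 Counterexample: complete trajectories

Independence of the transitions matters. Suppose the batch consists of complete episodes with distinct states and terminal value zero. Then $K'=PK$ for a shift matrix $P$ with $\|P\|\le1$. If $K\succ0$, then $M$ is similar to $K^{1/2}(I-\gamma P)K^{1/2}+\lambda I$, whose symmetric part is positive definite. TD therefore converges (compare Che et al., 2024).

## 7 Conclusions

Under A1–A3, the nonlinear part of the kernel stabilizes TD by adding $\tilde h(1)-\gamma\tilde h(\rho)$ to the weight decay. This protection disappears when the horizon is long and successive states are close. Sampling noise then causes divergence over a whole interval of sample sizes, even on-policy.

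The results concern policy evaluation in the kernel regime with $n\asymp d$. They do not cover the critical case of gain one, feature learning, nonlinear dynamics, or the maximization in Q-learning.

## References

- Achiam, Knight, Abbeel (2019). Towards characterizing divergence in deep Q-learning. arXiv:1903.08894.
- Agazzi, Lu (2019). Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.
- Ahmadian, Fumarola, Miller (2015). Properties of networks with partially structured and partially random connectivity. *Phys. Rev. E*.
- Akemann, Byun, Kang (2021). A non-Hermitian generalisation of the Marchenko–Pastur distribution. *Ann. Henri Poincaré*.
- Baird (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.
- Bandeira, Boedihardjo, van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.*
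- Ben Arous, Bourgade, McKenna (2022). Exponential growth of random determinants beyond invariance. *Probab. Math. Phys.*
- Bordelon, Masset, Kuo, Pehlevan (2023). Loss dynamics of temporal difference reinforcement learning. arXiv:2307.04841.
- Bordenave, Capitaine (2016). Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.*
- Bordenave, Chafaï, García-Zelada (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Relat. Fields*.
- Brellmann, Berthier, Filliat, Frehse (2024). On double descent in reinforcement learning with LSTD and random features. *ICLR*.
- Cai, Yang, Lee, Wang (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
- Carbery, Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
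- Cayci, Satpathi, He, Srikant (2021). Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391.
- Che et al. (2024). Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. *ICML*.
- El Karoui (2010). The spectrum of kernel random matrices. *Ann. Statist.*
- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Ke, Wen, Zhang (2024). An improved finite-time analysis of temporal difference learning with deep neural networks. arXiv:2405.04017.
- Perdomo, Krishnamurthy, Bartlett, Kakade (2023). A complete characterization of linear estimators for offline policy evaluation. *JMLR*.
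- Sahraee-Ardakan, Emami, Pandit, Rangan, Fletcher (2022). Kernel methods and multi-layer perceptrons learn linear models in high dimensions. arXiv:2201.08082.
- Tao, Vu (2010). Random matrices: universality of ESDs and the circular law. *Ann. Probab.*
- Thrampoulidis, Oymak, Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Tsitsiklis, Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*.
- van Hasselt et al. (2018). Deep reinforcement learning and the deadly triad. arXiv:1812.02648.
- Xiao et al. (2022). Understanding and leveraging overparameterization in recursive value estimation. *ICLR*.
- Yue, Lu, Kang, Song, Huang (2023). Understanding, predicting and better resolving Q-value divergence in offline-RL. *NeurIPS*.

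# Appendix

## A Preliminaries

### A.1 TD in the kernel regime

A linearized network with zero initial output is $V(x)=\langle\vartheta,\phi(x)\rangle$, where $\langle\phi(x),\phi(y)\rangle=h(\hat x\cdot\hat y)$. Its TD flow is

$$\dot\vartheta=\sum_i\big(r_i+\gamma V(x_i')-V(x_i)\big)\phi(x_i)-\lambda\vartheta,\qquad\vartheta(0)=0.$$

The solution is $\vartheta=\sum_j\theta_j\phi(x_j)$, with $\theta$ given by (1). If the sum is replaced by an average, the corresponding weight decay is $\lambda/n$.

### A.2 Results used

Besides standard Gaussian concentration and the Gaussian Poincaré inequality, we use the following.

**(F1)** (Tropp, 2012.) Let $Y_i$ be independent positive semidefinite $N\times N$ matrices with $\|Y_i\|\le u$ and $\|\sum\mathbb EY_i\|\le v$. For $t\ge ev$, we have $\mathbb P(\|\sum Y_i\|\ge t)\le N(ev/t)^{t/u}$.

**(F2)** (Bandeira et al., 2023.) Let $Y=A_0+\sum g_lA_l$, with Hermitian $N\times N$ coefficients and independent standard real Gaussians $g_l$. Let $Y_{\rm free}=A_0\otimes1+\sum A_l\otimes s_l$, with free semicircular $s_l$. Put $u^2=\|\sum A_l^2\|$ and $v^2=\sup_{\|Z\|_F=1}\sum|\operatorname{Tr}A_lZ|^2$. With probability at least $1-e^{-t^2}$, the spectrum of $Y$ lies within $C(\sqrt{uv}\,\log^{3/4}N+vt)$ of that of $Y_{\rm free}$.

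**(F3)** (Carbery and Wright, 2001.) A nonzero real polynomial $q$ of degree $k$ in standard Gaussians satisfies $\mathbb P(|q|\le a\|q\|_{L^2})\le Cka^{1/k}$. We also use the classical sublevel bound: if a real function satisfies $|f^{(k)}|\ge u$ on an interval, then $\{|f|\le a\}$ has length at most $C_k(a/u)^{1/k}$ there.

**(F4)** (Gordon, 1988; Thrampoulidis et al., 2015.) Let $W,g,g'$ be standard Gaussian and independent. For real $H,r$ and compact $\mathcal Y$, Gordon's min-max comparison gives

$$\mathbb P\Big(\min_{y\in\mathcal Y}|r-y+WHy|<t\Big)\le2\,\mathbb P\Big(\min_{y\in\mathcal Y}\big\{\big|r-y+|Hy|g\big|+g'\cdot Hy\big\}\le t\Big).$$

## B Proof of Proposition 5.1

We treat $K$ and $K'$ together. Let $y_i$ denote either $x_i$ or $x_i'$, with covariance $\Sigma_y$ and data matrix $Y$. Put $t_{ij}=\hat y_i\cdot\hat x_j$ and $u_{ij}=y_i\cdot x_j/d$.

By Gaussian concentration, $|x_i|^2/d-1$, $|y_i|^2/d-1$ and $u_{ij}$ for $i\ne j$ are all $\prec d^{-1/2}$. Also $\|X\|,\|Y\|\le C\sqrt d$ outside an event of exponentially small probability. We expand $h(t)=a_0+t+\tilde h(t)$.

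*Linear term.* The matrix $[t_{ij}]$ is $YX^\top/d$ multiplied on each side by a diagonal matrix whose distance from $I$ is $\prec d^{-1/2}$. Hence $\|[t_{ij}]-YX^\top/d\|\prec d^{-1/2}$.

*Diagonal.* For $K$ we have $t_{ii}=1$. For $K'$ we have $t_{ii}-\rho\prec d^{-1/2}$. By Cauchy–Schwarz, $\rho^2\le\operatorname{Tr}(F\Sigma F^\top)/d\le1-c$. Thus $\tilde h$ is smooth near $\rho$, and $\tilde h(t_{ii})-\tilde h(\rho)\prec d^{-1/2}$.

*Off-diagonal.* Entrywise errors $\prec d^{-3/2}$ have operator norm $\prec d^{-1/2}$. Let $X_j^\circ=x_jx_j^\top-\Sigma$ and $Y_i^\circ=y_iy_i^\top-\Sigma_y$. Both $\langle Y_i^\circ,\Sigma\rangle$ and $\langle\Sigma_y,X_j^\circ\rangle$ are $\prec\sqrt d$. Up to such entrywise errors, therefore,

$$\tilde h(t_{ij})=a_2u_{ij}^2=a_2\operatorname{Tr}(\Sigma_y\Sigma)/d^2+a_2\Xi_{ij},\qquad \Xi_{ij}=\langle Y_i^\circ,X_j^\circ\rangle/d^2.$$

The constant term is absorbed into $b$ or $b'$. Set $\Xi_{ii}=0$. Then $\Xi$ is four times the average of its blocks $J\times J^c$ over all subsets $J$.

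Fix $J$ and condition on the transitions outside $J$. The rows of the block are independent and centered, with squared norms $\prec1/d$. The Gram matrix of the $X_j^\circ$ has diagonal entries $\prec d^2$ and off-diagonal entries $\prec d$, so its norm is $\prec d^2$. Since $\operatorname{Var}(y^\top Ay)\le C\|A\|_F^2$, each row has covariance of norm $\prec d^{-2}$.

By truncation and (F1), the block has norm $\prec d^{-1/2}$. All moments are polynomially bounded, so this estimate holds in every $L^p$, up to a factor $d^\varepsilon$. It passes to the average by Minkowski's inequality.

Finally, for $K'$ substitute $Y=XF^\top+WQ^{1/2}$. ∎

From now on, fix a small $\varepsilon>0$. Call $X$ *typical* if, conditionally on $X$, the bounds above hold with the factor $d^\varepsilon$ with probability at least $1-n^{-3}$. By Markov's inequality, $X$ is typical whp. We condition on a typical $X$. All estimates below are uniform in this choice.

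## C Technical Lemmas

In Lemmas C.1 and C.3, $H$ is a deterministic complex $d\times n$ matrix with $\|H\|\le C/\sqrt n$, and $G=\|H\|_F^2$.

**Lemma C.1.** *If $G\le1-\delta$, then $\|(I-WH)^{-1}\|\le C$ whp.*

*Proof.* Apply (F2) to the Hermitian dilation of $I-WH$. Here $u=O(1)$ and $v=O(n^{-1/2})$, so it suffices to bound the inverse in the free model.

Realize the semicirculars on Fock space as $\ell_{ij}+\ell_{ij}^*$, where $\ell_{ij}^*\ell_{kl}=\delta_{ik}\delta_{jl}$. The free model of $WH$ is $\mathcal L+\mathcal R$, with

$$\mathcal L=\sum_{ij}e_ie_j^\top H\otimes\ell_{ij},\qquad \mathcal R=\sum_{ij}e_ie_j^\top H\otimes\ell_{ij}^*.$$

For any $n\times n$ matrix $Z$, identified with $Z\otimes1$,

$$\mathcal L^*Z\mathcal L=(\operatorname{Tr}Z)H^*H,\qquad \mathcal RZ\mathcal R^*=\operatorname{Tr}(HZH^*)I,\qquad \mathcal R\mathcal L=H^\top H.$$

Hence $\|\mathcal L^k\|^2=n\|H\|^2G^{k-1}$ and $\|\mathcal R^k\|^2=G^k$. By Neumann series, $I-\mathcal L$ and $I-\mathcal R$ have bounded inverses. The claim follows from

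$$I-\mathcal L-\mathcal R=(I-\mathcal R)(I-\mathcal L)+O(1/n).\qquad∎$$

**Lemma C.2.** *For every complex matrix $Z$ depending only on $X$, the least singular value of $Z-\gamma K'$ is at least $n^{-C}$ whp.*

*Proof.* The least singular value is at least $n^{-1/2}$ times the smallest distance from a row to the span of the others. The rows are independent given $X$. It therefore suffices to show, for each $i$, each unit $v\in\mathbb C^n$ and each $b\in\mathbb C$, that

$$\mathbb P\big(|g(x_i')|\le n^{-C}\big)\le Cn^{-2},\qquad g(y)=\sum_jv_jh(\hat y\cdot\hat x_j)-b.\tag{7}$$

Put $y=x_i'$, $t_j=\hat y\cdot\hat x_j$ and $\zeta=d^{-2/5}$. Outside an event of probability $n^{-3}$, we have $|y|\asymp\sqrt d$, $|t_i-\rho|\le\zeta$, and $|t_j|\le\zeta$ for $j\ne i$. Also $|\hat x_j\cdot\hat x_l|\le\zeta$ for $j\ne l$. Fix such a $y$, and fix $k\ge3$ with $a_k>0$. Since $0\le\rho\le1-c$, we have $c\le h^{(k)}(t_j)\le C$ for all $j$.

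Consider the homogeneous polynomial $q(e)=\partial_u^kg(y+ue)|_{u=0}$, and extend it to complex $e$. Suppose $e\cdot y=e\cdot e=0$ for the bilinear dot product. Then the normalization of $y+ue$ does not depend on $u$, so

$$q(e)=|y|^{-k}\sum_jv_jh^{(k)}(t_j)(e\cdot\hat x_j)^k.$$

Choose $l$ maximizing $|v_l|$. Let $e'$ be the unit vector along $\hat x_l-t_l\hat y$. Let $e''$ be a unit vector orthogonal to $y$ and $x_l$ with $\max_j|e''\cdot\hat x_j|\le\zeta$; a random choice works. For $e=e'+\mathrm ie''$, we have $|e\cdot\hat x_l|\ge c$, and $|e\cdot\hat x_j|\le C\zeta$ for $j\ne l$. Since $n\zeta^k\to0$, the term $j=l$ dominates and $|q(e)|\ge n^{-C}$.

Thus the real or imaginary part of $q$ has a coefficient of size at least $n^{-C}$, and hence Gaussian $L^2$ norm at least $n^{-C}$. Now draw $e\sim N(0,I)$. By (F3), with probability at least $1-n^{-3}$ we have $|q(e)|\ge n^{-C_1}$ and $|e|\le n$.

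The derivative of order $k+1$ of $u\mapsto g(y+ue)$ is polynomially bounded on $[0,n^{-2}]$. So for a large $C_2\ge5$, the real or imaginary part of the $k$-th derivative has modulus at least $n^{-C_1}/2$ throughout $[0,n^{-C_2}]$. Draw $u$ uniformly from this interval. For large $C_3$, the sublevel bound gives

$$\mathbb P\big(|g(y+ue)|\le n^{-C_3}\big)\le3n^{-3}.$$

Since $Q\succeq cI$, the laws of $y+ue$ and $y$ are within $Cn^{-3}$ in total variation. This proves (7). ∎

**Lemma C.3.** *Let $N$ be a random matrix such that, whp, $\|N-(I-WH)\|\le n^{-2/5}$ and $\|N^{-1}\|\le n^C$. Then, whp,*

$$\log|\det N|=\tfrac12\log\mathcal Z+o(n),\qquad \mathcal Z=\int_0^\infty e^{-t}\det(I+tH^*H)\,dt.$$

*Proof.* Let $A=I-WH$ and $\Lambda_\eta=\frac12\log\det(AA^*+\eta^2)$. We first show that

$$\mathcal Z\le\mathbb Ee^{2\Lambda_\eta}\le e^{2n\eta}\mathcal Z\qquad(0<\eta\le1).\tag{8}$$

The quantity $e^{2\Lambda_\eta}$ is the squared norm of the exterior product of the vectors $(e_i,\eta e_i)-(H^\top w_i,0)$. Expand this product according to the set $R$ of factors in which the random part is chosen. Different sets give orthogonal terms in $L^2$, because the $w_i$ are independent and centered.

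The deterministic factors are orthogonal, with squared norm $1+\eta^2$. Projecting a random factor away from them weights each squared coordinate outside $R$ by $\omega=\eta^2/(1+\eta^2)$. A square minor of $WH$ with column set $J$ has mean squared modulus $|J|!\det(H^*H)_{J,J}$. By Cauchy–Binet,

$$\mathbb Ee^{2\Lambda_\eta}=\sum_J|J|!\det(H^*H)_{J,J}\,(1+\eta^2)^{n-|J|}\sum_{|R|=|J|}\omega^{|J\setminus R|}.$$

For $|J|=k$, the inner sum is $\sum_j\binom kj\binom{n-k}j\omega^j$, which lies in $[1,(1+\eta)^n]$. Also $\sum_J|J|!\det(H^*H)_{J,J}=\mathcal Z$. This proves (8).

As a function of $W$, $\Lambda_\eta$ has Lipschitz constant at most $\sqrt n\|H\|/(2\eta)\le C/\eta$. Gaussian concentration gives $0\le\log\mathbb Ee^{2\Lambda_\eta}-2\mathbb E\Lambda_\eta\le C/\eta^2$. Take $\eta=n^{-1/4}$. Then, whp, both $\Lambda_\eta$ and $\Lambda_{2\eta}$ equal $\frac12\log\mathcal Z+O(n^{3/4})$. The singular values $s_j$ of $A$ therefore satisfy

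$$\sum_j\log\frac{s_j^2+4\eta^2}{s_j^2+\eta^2}=O(n^{3/4}).$$

It follows that only $O(n^{3/4})$ of the $s_j$ are at most $\eta$, and that $\sum_{s_j>\eta}\log(1+\eta^2/s_j^2)=O(n^{3/4})$.

For $s_j>\eta$, Weyl's inequality gives $|\log s_j(N)-\log s_j|\le2n^{-3/20}$. Each remaining index contributes $O(\log n)$ to both $\log|\det N|$ and $\Lambda_\eta$. Hence $\log|\det N|=\Lambda_\eta+o(n)$. ∎

## D Proofs of Theorems 2.1 and 3.1

### D.1 Convergence

Suppose $\Gamma_*\le1-\delta$. By (4) and Lemma C.1, for each fixed $s$ with $\operatorname{Re}s\ge0$ we have $\|(M+s)^{-1}\|\le C$ whp. The constant does not depend on $s$.

Whp, $M$ lies within a constant $R/2$ of the positive semidefinite matrix $(b-\gamma b')\mathbf 1\mathbf 1^\top$. So $\|(M+s)^{-1}\|\le2/R$ whenever $\operatorname{dist}(-s,[0,\infty))\ge R$. Cover the rest of the right half-plane by a sufficiently fine finite net. Neumann series then extend the resolvent bound to $\operatorname{Re}s\ge-c$.

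The spectrum of $-M$ thus lies in the half-strip $\{\operatorname{Re}s<-c,\ |\operatorname{Im}s|<R\}$. Integrating $e^{st}(M+s)^{-1}/(2\pi\mathrm i)$ along its boundary gives $\|e^{-tM}\|\le Ce^{-ct}$ for $t\ge1$. For $t\le1$, use $M+M^\top\succeq-RI$. This proves Theorem 2.1(a).

### D.2 Existence of unstable modes

**Proposition D.1.** *Let $s_0$ depend only on $X$, with $\operatorname{Re}s_0\ge0$ and $\Gamma(s_0)\ge1+\delta$. Let $D$ be admissible and $m\ge0$ fixed. Then, whp,*

$$p(z)=\det(M+s_0+zD+mz^2)$$

*has at least $cn$ zeros with $\operatorname{Re}z\ge c$.*

*Proof.* Since $\Gamma(s)=O(|s|^{-2})$ at infinity, $|s_0|\le C$. Put

$$P(z)=M_0+s_0+zD+mz^2,\qquad A(z)=P(z)P(0)^{-1},\qquad H=H(s_0),\qquad H_z=HA(z)^{-1}.$$

The matrix $P(0)$ has bounded inverse. It equals $(b-\gamma b')\mathbf 1\mathbf 1^\top$ plus a bounded matrix, and $b-\gamma b'\ge c$. Hence $\mathbf 1\mathbf 1^\top P(0)^{-1}$ is bounded, and so is $A'(0)=DP(0)^{-1}$. All but one of the singular values of $A'(0)$ are at least $c$.

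We can therefore choose a constant $r_0>0$ such that, for $|z|\le r_0$:

- $\|A(z)-I\|\le1/2$;
- $\|H_z\|_F^2\ge1+\delta/2$;
- all but one of the singular values of $A'(z)$ are at least $c$.

*Step 1: the log-determinant.* We have

$$(M+s_0+zD+mz^2)P(z)^{-1}=I-WH_z+EP(z)^{-1}.$$

By Lemma C.2 and $\|P(z)\|\le Cn$, Lemma C.3 applies to this matrix. Adding $\log|\det A(z)|$ gives, for each $z$, whp,

$$\log\left|\frac{p(z)}{\det P(0)}\right|=\tfrac12U(z)+o(n),\qquad U(z)=\log\int_0^\infty e^{-t+\varphi_t(z)}dt,\tag{9}$$

where $\varphi_t=\log\det(A^*A+tH^*H)$. Note that $|U|\le Cn$.

*Step 2: $\Delta U\ge cn$.* Let $\pi_z$ be the probability measure with density proportional to $e^{-t+\varphi_t(z)}$. Then

$$\partial\bar\partial U=\mathbb E_{\pi_z}\partial\bar\partial\varphi_t+\operatorname{Var}_{\pi_z}(\partial\varphi_t)\ge\mathbb E_{\pi_z}\partial\bar\partial\varphi_t.$$

Direct differentiation gives

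$$\partial\bar\partial\varphi_t=\operatorname{Tr}\Big[(A^*A+tH^*H)^{-1}A'^*\big(I-(I+tH_z^*H_z)^{-1}\big)A'\Big]\ge0.$$

For $t\le3n$, this is at least $ct\|H_zA'\|_F^2\ge c't(\|H_z\|_F^2-\|H_z\|^2)\ge c''t$.

Let $\sigma_j$ be the singular values of $H_z$. The log-density of $\pi_z$ has derivative $\sum_j\sigma_j^2/(1+t\sigma_j^2)-1$. For a small constant $c_1$, this is at least $\delta/4$ on $[0,2c_1n]$. It is at most $-1/2$ on $[2n,\infty)$. Hence $\pi_z([c_1n,3n])\to1$, and $\Delta U\ge cn$.

*Step 3: counting zeros.* Let $\mathbb D$ be the disc with center $r_0/2$ and radius $r_0/4$. Let $f_n(z)$ be the error in (9) divided by $n$. By Fubini's theorem, $f_n\to0$ in measure on $\mathbb D$, in probability.

The variance of $z\mapsto\log|z-a|$ over $\mathbb D$ is bounded uniformly in $a$. Whp $p$ is a nonzero polynomial of degree at most $2n$, so the variance of $f_n$ over $\mathbb D$ is bounded. Together with convergence in measure, this bounds $f_n$ in $L^2(\mathbb D)$. Thus $f_n\to0$ in $L^1(\mathbb D)$, in probability.

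Fix a nonzero $\chi\in C_c^\infty(\mathbb D)$ with $0\le\chi\le1$. Then, whp,

$$\sum_{p(z)=0}\chi(z)=\frac1{2\pi}\int\Delta\chi\,\log|p|=\frac1{4\pi}\int\chi\,\Delta U+o(n)\ge cn.\qquad∎$$

### D.3 Divergence

For Theorem 2.1(b), let $s_0$ maximize $\Gamma$, and take $D=I$ and $m=0$. Each zero $z$ gives the eigenvalue $-(s_0+z)$ of $M$. For Theorem 3.1, take $s_0=0$. In both cases there is $s_1$ with $\operatorname{Re}s_1\ge c$ such that $M+s_1D+ms_1^2$ is singular.

The Laplace transform of the continuous-time solution satisfies

$$(M+sD+ms^2)\,\widetilde\theta(s)=r/s$$

for large $\operatorname{Re}s$. If the growth rate of $\theta$ were below $\operatorname{Re}s_1$, this identity would extend analytically to $s_1$. Then $r$ would lie in a proper subspace determined by $(X,W)$. This has probability zero, since $\sigma>0$.

In discrete time, use $\widetilde\theta(s)=\sum_{t\ge0}\theta_t(1+s)^{-t-1}$. It satisfies the same identity with $m=0$, and $|1+s_1|\ge1+c$. ∎

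## E Proof of Theorem 4.1

The matrix $M$ is invertible whp by Lemma C.2. Put $H=H(0)$, $G=\|H\|_F^2$, $y^*=M_0\theta^*$ and $\alpha^*=|Hy^*|=\gamma|Q^{1/2}\beta^*|$. Whp, $|r|$ and $\|W\|$ are at most $C\sqrt n$. Since $r-y^*+WHy^*=E\theta^*$,

$$|r-y^*+WHy^*|\le Cd^{-1/2+\varepsilon}|y^*|,\qquad |\theta^*|\le C|y^*|\le C'\sqrt n\,(1+\alpha^*).\tag{10}$$

**The value function is nearly affine.** Write $t_j=\hat x\cdot\hat x_j$. We have $|\tilde h'(t)|\le C|t|/(1-|t|)$, and the matrix with rows $\hat x_j$ has bounded norm. The Gaussian Poincaré inequality gives

$$\operatorname{Var}_x\sum_j\theta_j\tilde h(t_j)\le C\sum_j\theta_j^2\,\mathbb E\frac{\tilde h'(t_j)^2}{|x|^2}\le\frac{C|\theta|^2}{d^2}.$$

The last step uses Hölder's inequality and the bounded moments of $\sqrt d\,t_j$, $d/|x|^2$ and $1/(1-t_j^2)$. Replacing $|x|$ and $|x_j|$ by $\sqrt d$ in $\sum_j\theta_jt_j$ costs $Cd^{-1+\varepsilon}|\theta|$ in $L^2$. With (10), this proves the first assertion.

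**The auxiliary problem.** Condition also on $r$. Apply (F4) to a compact subset of $\{|y|\le R\sqrt n\}$, where $R\ge1$, with $t=CRd^\varepsilon$. For $y$ in this set, put

$$\alpha=|Hy|,\qquad v=r+\alpha g,\qquad e=y-v,\qquad a=|e|.$$

Whp, uniformly in $y$, we have $\alpha\le CR$, $a\le CR\sqrt n$ and $|g'\cdot Hv|\le CRd^\varepsilon$. So any $y$ whose auxiliary objective is at most $t$ satisfies

$$a+g'\cdot He\le CRd^\varepsilon.\tag{11}$$

If whp no point of the set satisfies (11), then (F4) and (10) show that whp the set does not contain $y^*$.

**Proof of (a).** Lemma C.1 and (10) give $|y^*|\le R\sqrt n$ for a constant $R$. Since $|H^\top g'|^2=G+o(1)\le1-\delta/2$, inequality (11) forces $a\le Cd^\varepsilon$. Then $|He|=o(1)$, and

$$\alpha^2=|Hv|^2+o(1)=|Hr|^2+G\alpha^2+o(1).$$

Apply (F4) to the set of $y$ that violate this identity by at least a fixed amount. This gives $(1-G)(\alpha^*)^2=|Hr|^2+o(1)$.

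Finally, $\mathbb E\|E\|=o(1)$, so $\|\mathbb E[M\mid X]-M_0\|=o(1)$ whp. Hence $|Hr|=\gamma|Q^{1/2}\beta^\circ|+o(1)$, and (4) completes the proof.

**Proof of (b).** Take $R=d^{1/4-\varepsilon}$ and define $\Omega=\mu H^\top H(H^\top H+\mu)^{-1}$. Its trace satisfies

$$\frac{G\mu}{\mu+C/n}\le\operatorname{Tr}\Omega\le n\mu.$$

Since $G\ge1+\delta/2$, we can choose $\mu\asymp1/n$ with $\operatorname{Tr}\Omega=1$.

Suppose $y$ satisfies (11). Multiplying (11) by $2\mu a$ gives

$$\alpha^2\ge|H(v+e)|^2+\mu\big(|e|^2+a^2+2a\,g'\cdot He\big)-CR^2d^{-1/2+\varepsilon}.$$

Minimize the right side over $e\in\mathbb R^n$, holding $a$ and $v$ fixed:

$$\alpha^2\ge v^\top\Omega v-2a\,g'\cdot H\Omega v+\mu a^2\Big(1-\mu\,g'^\top H(H^\top H+\mu)^{-1}H^\top g'\Big)-CR^2d^{-1/2+\varepsilon}.$$

Both $\Omega$ and $\mu H(H^\top H+\mu)^{-1}H^\top$ have trace one and norm $O(1/n)$. Whp, therefore:

- their quadratic forms in $g$ and $g'$ equal $1+O(d^{-1/2+\varepsilon})$;
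- $r^\top\Omega g=O(d^{-1/2+\varepsilon})$;
- $g'\cdot H\Omega r$ and $g'\cdot H\Omega g$ are $O(d^{-1+\varepsilon})$.

Substituting $v=r+\alpha g$ cancels $\alpha^2$ and leaves

$$r^\top\Omega r\le CR^2d^{-1/2+\varepsilon}=Cd^{-\varepsilon}.$$

But the reward noise gives $r^\top\Omega r\ge\sigma^2-o(1)$ whp. So no such $y$ exists, and $|y^*|>R\sqrt n$.

By (10), $|\beta^*|\ge cd^{1/4-\varepsilon}$. The affine approximation then gives $\operatorname{Var}V_{\theta^*}\ge cd^{1/2-2\varepsilon}$. Since $\varepsilon$ was arbitrary, (b) follows. ∎
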